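# Relabeling for Misspecified Regression: Factor One and the Price of Properness

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Han and Jun (2026) showed that, in misspecified bounded regression, 3 is the best $L_1$ approximation factor available to a proper learner. Their model supplies one label per covariate. We ask what happens when the same budget of $n$ labels may be spent on labeling covariates repeatedly. No fixed number of repetitions lowers the factor 3. With unrestricted repetitions, an improper learner attains factor 1 with estimation term $O(\sqrt\alpha)$, where $\alpha\asymp\log(|\mathcal F|/\delta)/n$. This term is optimal even under realizability. For proper learners we determine the whole trade-off: the optimal estimation term at factor $1+\tau$ has order $\sqrt{\alpha\log(2/\max\{\tau,\alpha\})}$. Matching the best predictor is therefore strictly cheaper than selecting a near-best one.

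## 1 Introduction

A predictor of human ratings or noisy rewards is meant to approximate the average response $\eta(x)=\mathbb E[Y\mid X=x]$. For $Y\in[0,1]$, we measure its error by $\epsilon_1(f)=\mathbb E|f(X)-\eta(X)|$. Given a class $\mathcal F$ that need not contain $\eta$, we seek high-probability bounds
$$\epsilon_1(\hat f)\le A\,\epsilon_{1,*}+r,\qquad \epsilon_{1,*}:=\inf_{f\in\mathcal F}\epsilon_1(f),\tag{1}$$
in which the factor $A$ and the estimation term $r$ do not depend on the distribution.

**The factor three.** Li, Han and Jun (2026) analyze sign-betting regression, the estimator of Baraud and Maillard (2025). They prove (1) with $A=3$ and $r=O(\sqrt\alpha)$. They also prove that no proper learner has $A<3$ with vanishing $r$.

**Labeling a covariate again.** That lower bound works by ensuring that no covariate is observed twice. Often, however, repetition is the experimenter's choice: an image can be shown to another rater, and a stochastic judge can be run again. In the image-quality experiment of Li, Han and Jun, each image has many ratings and the learner is given one. This suggests the following question.

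> *If the learner decides how its $n$ labels are divided among the sampled covariates, which approximation factors become possible, and with what estimation terms?*

**Why estimating each error is not enough.** Averaging $k$ labels on each of $n/k$ covariates gives factor 1 with $r=O(\alpha^{1/4})$. Standard multilevel Monte Carlo improves this to $O(\sqrt\alpha\log(1/\alpha))$. Both methods estimate every $\epsilon_1(f)$ and then select. We show that any method that selects must lose a logarithmic factor.

**Our results.** We obtain the following picture.

| Labels per covariate | Learner | Factor | Optimal estimation term |
|---|---|---|---|
| at most a fixed $k$ | proper | below 3 | does not vanish |
| at most a fixed $k$ | arbitrary | below 2 | does not vanish |
| unrestricted | proper | $1+\tau$, $\tau\in[0,1]$ | $\Theta\big(\sqrt{\alpha\log(2/\max\{\tau,\alpha\})}\big)$ |
| unrestricted | arbitrary | $1$ | $\Theta(\sqrt\alpha)$ |

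The last row is our main result. It rests on an inequality showing that an aggregating learner can smooth the absolute loss, without any approximation penalty, at the scale on which its candidates disagree. The third row requires sequential tests for all candidates to share the same labels.

**Paper organization.** Section 2 describes the model, and Section 3 treats bounded relabeling. Sections 4 and 5 treat improper and proper learning. Section 6 covers infinite classes. Appendix A discusses earlier work, and the other appendices contain the deferred proofs.

## 2 Problem setting and label budget

**Setting and notation.** All predictors take values in $[0,1]$. Until Section 6, $\mathcal F$ has $M<\infty$ elements and $f_\star\in\mathcal F$ attains $\epsilon_{1,*}$. For $\delta\in(0,1)$, put
$$t:=\lceil\log(8M/\delta)\rceil,\qquad \alpha:=t/n,$$
and assume $\alpha\le1$. The constants $C,c>0$, and those hidden by $\lesssim$, are universal.

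**Relabeling.** The learner sees i.i.d. covariates $X_1,\dots,X_n$ and makes at most $n$ queries, possibly adaptively and at random. A query names an index $i$ and returns a fresh draw from the law of $Y$ given $X=X_i$.

The learner has *cap $k$* if it names no index more than $k$ times. Cap 1 is ordinary regression. The learner is *proper* if its output belongs to $\mathcal F$. It *achieves* $(A,r)$ if (1) holds with probability at least $1-\delta$ under every distribution.

**Rounds and levels.** Our two algorithms share a schedule with a cost parameter $K\ge1$. Let $L$ be the largest integer with $3Kt4^L\le n$. Set $\lambda=2^{-L}$ and $T=t4^L$, so that
$$\lambda^2T=t,\qquad \alpha\le\lambda^2\le12K\alpha.\tag{2}$$
Our guarantees are trivial when $L<1$, so assume $L\ge1$.

Round $j\le T$ uses the covariate $X_j$. The learner keeps positive weights $\omega_j(f)$, initially 1, with sum $\Omega_j$ and normalization $p_j$. We write $\mathbb E_j$ for expectation given the earlier rounds. Within round $j$, $\mu$ denotes the distribution of the value $f(X_j)$ when $f\sim p_j$.

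Let $h_\ell=2^{-\ell}$. To *draw a level with weights* $w_\ell\in(0,1]$ means to choose $\ell\in\{0,\dots,L\}$ with probability
$$q_\ell:=h_\ell^2w_\ell/2.$$
With the remaining probability, no label is requested and all estimates for the round are zero.

We write $[z]$ for the projection of $z$ onto $[-\frac12,\frac12]$. It satisfies
$$|[z]-z|\le4|z|^3.\tag{3}$$

**Lemma 1 (Budget).** *Suppose round $j$ uses $N_j\le K4^L$ labels and $\mathbb E_jN_j\le K$. Then $\sum_jN_j\le n$ with probability at least $1-e^{-t}$.*

*Proof.* Since $e^z\le1+2z$ on $[0,1]$, we have $\mathbb E\exp(\sum_jN_j/(K4^L))\le e^{2t}$. Apply Markov's inequality. ∎

An algorithm that would exceed the budget stops and returns any member of $\mathcal F$. We analyze the unstopped algorithm and count this event as a failure.

## 3 Limitations of bounded relabeling

With $k$ labels per covariate, the learner can estimate moments of $\eta$ up to order $k$. These moments do not improve the proper factor at all.

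**Proposition 2 (Bounded relabeling).** *Let $A\in[1,3)$ for proper learners, or $A\in[1,2)$ for arbitrary learners. There is $c_A>0$ with the following property. For all $k,n\ge1$, there is a class of two constants on which every such learner with cap $k$ satisfies*
$$\mathbb P\left(\epsilon_1(\hat f)>A\epsilon_{1,*}+\frac{c_A}{\sqrt{k\min\{k,\log(8n)\}}}\right)\ge\frac38$$
*for some distribution with binary labels. The class is the same for all $n\ge2^k$.*

The proof is in Appendix B. For fixed $k$, the estimation term stays above $c_A/k$. Moreover, beating these factors with an $O(n^{-1/2})$ term requires a cap of order at least $n/\log n$. Efficient relabeling must therefore be very uneven.

## 4 Smoothed midpoints and factor one

### 4.1 Population geometry of smoothed midpoints

Smooth functions of a mean are cheap to estimate from repeated labels. The difficulty is the kink of $y\mapsto|v-y|$. Smoothing it directly introduces a bias as large as the smoothing radius. We avoid this bias by first moving every candidate halfway toward the current average.

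For a distribution $\mu$ on $[0,1]$, define
$$g=\int v\,\mu(dv),\qquad s_0=\int|v-g|\,\mu(dv),\qquad s=s_0+\lambda\in[\lambda,1].$$
Let $U$ be uniform on $[-\frac14,\frac14]$, and set
$$\phi_v(y)=\mathbb E\,|v+g+sU-2y|,\qquad \psi_v=\phi_v-\int\phi_u\,\mu(du).$$

**Lemma 3 (Smoothing at the scale of disagreement).** *We have $\int\psi_v\,\mu(dv)=0$ and, for all $v,y$,*
$$\psi_v(y)\le|v-y|-|g-y|+\lambda/2.\tag{4}$$
*Moreover, $|\psi_v|\le|v-g|+s$, the function $\psi_v$ is $4$-Lipschitz, and $\psi_v'$ is $(16/s)$-Lipschitz.*

*Proof.* The first identity holds by definition. Replacing $s$ by $s_0$ changes each $\phi_v$ by at most $\lambda/4$. It therefore suffices to prove (4) with $s=s_0$ and without the last term.

Put $z=|y-g|$ and $H=\mathbb E|g+s_0U-y|$. By the symmetry of $U$,
$$z\le H=\mathbb E\max\{z,s_0|U|\}\le\max\{z,s_0/4\}.$$
The triangle inequality gives $\phi_v(y)\le|v-y|+H$. Jensen's inequality and the triangle inequality give
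$$\int\phi_u(y)\,\mu(du)\ge\int|(u-g)-2(y-g)|\,\mu(du)\ge\max\{2z,\,s_0-2z\}\ge2H.$$
Subtracting yields $\psi_v(y)\le|v-y|-H\le|v-y|-z$.

The remaining claims follow from $|\phi_v-\phi_u|\le|v-u|$, $|\phi_v'|\le2$, and $0\le\phi_v''\le16/s$ almost everywhere. ∎

The error in (4) does not involve $s_0$. The smoothing radius can thus be much larger than the target accuracy.

### 4.2 The aggregation algorithm

In round $j$, form $\mu$, $s$ and the functions $\psi_v$. Then proceed as follows.

1. Draw a level with weights $w_\ell=\min\{h_\ell/s,\ s/h_\ell\}^{1/4}$, and request $4^\ell$ labels at $X_j$. Let $\bar Y$ be their mean.
2. If $\ell=0$, put $D_0(v)=\psi_v(\bar Y)$. Otherwise, split the labels into four equal blocks with means $\bar Y_1,\dots,\bar Y_4$, and put
$$D_\ell(v)=\psi_v(\bar Y)-\tfrac14\sum_{i=1}^4\psi_v(\bar Y_i).$$
3. Set $\hat\psi_v=D_\ell(v)/q_\ell$ and update
$$Z_j(f)=[\lambda\hat\psi_{f(X_j)}],\qquad \omega_{j+1}(f)=\frac{\omega_j(f)}{1+Z_j(f)}.$$

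The output is $\hat f=T^{-1}\sum_{j\le T}g_j$, where $g_j=\sum_fp_j(f)f$.

### 4.3 Main guarantee

**Theorem 4 (Factor one at the realizable rate).** *For a suitable universal $K$, the algorithm returns a convex combination of $\mathcal F$ such that, with probability at least $1-\delta$,*
$$\epsilon_1(\hat f)\le\epsilon_{1,*}+C\sqrt{\frac{\log(8M/\delta)}{n}}.$$

The proof is in Appendix C. Levels much finer than $s$ contribute little because $\psi_v$ is smooth there. Levels much coarser than $s$ contribute little because most candidates are close to $g$. Thus $O(1)$ expected labels per round give bounded variance on average over $\mu$, which is what exponential weights needs.

## 5 The optimal trade-off for proper learning

For $\tau\in[0,1]$, define
$$\Lambda:=\left\lceil2\log_2\frac{2}{\max\{\tau,\alpha\}}\right\rceil\ge2.$$

**Theorem 5 (Proper upper bound).** *There are estimates $\hat\epsilon(f)$, using $n$ labels in total, such that with probability at least $1-\delta$,*
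$$|\hat\epsilon(f)-\epsilon_1(f)|\le\frac\tau3\,\epsilon_1(f)+C\sqrt{\Lambda\alpha}\qquad\text{for all }f\in\mathcal F.$$
*Selecting a minimizer of $\hat\epsilon$ achieves $(1+\tau,\ C\sqrt{\Lambda\alpha})$.*

The algorithm, given in Appendix D, is a sign bet in which repeated labels play the challenger. It starts from the identity
$$\epsilon_1(f)=\mathbb E\big[(Y-f(X))\operatorname{sign}(\eta(X)-f(X))\big]$$
and estimates the sign at several resolutions.

A sequential test that may abstain keeps the variance small for one candidate. Running such tests for every candidate is too costly, because the slowest test determines the number of labels. At fine resolutions we therefore test only candidates near a dominant cluster of $\mu$. We then increase the weights of candidates whose payoffs have been noisy.

**Theorem 6 (Matching lower bounds).** *Let $M\ge2$, $\delta\le1/8$, $n\ge t$ and $\tau\in[0,1]$.*

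1. *On some class of size $M$, no learner achieves $(A,c\sqrt\alpha)$ for any $A$.*
2. *On some class of size $M$, no proper learner achieves $(1+\tau,c\sqrt{\Lambda\alpha})$.*

*Both statements hold for binary labels and a known covariate distribution. The first uses only realizable instances.*

The proof is in Appendix E. Every fixed factor above 1 is therefore available to proper learners at rate $\sqrt\alpha$. At factor exactly 1, properness costs $\sqrt{\log(2/\alpha)}$. In particular, no method of estimating the individual errors and selecting can reproduce Theorem 4.

## 6 Infinite classes

**Corollary 7.** *Suppose $\mathcal F$ has pseudo-dimension $d\ge1$ and satisfies the usual measurability conditions. The oracle inequalities of Theorems 4 and 5 hold with $\alpha=C(d\log(en)+\log(1/\delta))/n$.*

*Proof.* Such a class has $L_2$ covering numbers at most $(C/u)^{Cd}$ at radius $u\le1$, under every probability measure (van der Vaart and Wellner, 1996, Theorem 2.6.7). Use half the covariates to choose an empirical $1/n$-cover $\mathcal F_0\subseteq\mathcal F$ with $\log|\mathcal F_0|\lesssim d\log(en)$.

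The class $\{|f-f'|:f,f'\in\mathcal F\}$ obeys an entropy bound of the same form. By uniform convergence, its empirical and population means differ by at most $C\sqrt\alpha$ with probability $1-\delta/2$. On that event, $\mathcal F_0$ contains a predictor with error at most $\epsilon_{1,*}+C\sqrt\alpha$. Run either algorithm on $\mathcal F_0$ with the other covariates and confidence parameter $\delta/2$. ∎

## 7 Conclusion

The factor three persists under any fixed number of labels per covariate. It disappears when the learner may allocate labels freely. An aggregating learner then reaches factor one at the worst-case realizable rate, while a proper learner pays the square root of a logarithm. Our estimation terms are uniform over the noise distribution. Whether factor one is compatible with the variance-adaptive term of Li, Han and Jun remains open.

## A Related work

**Approximation factors and repeated labels.** The criterion (1) and its proper factor 3 come from Li, Han and Jun (2026). In density estimation, Bousquet, Kane and Moran (2019) identified the factors 3 and 2. Kale, Shaeiri and Talwar (2026) attain 2 with optimal sample complexity. These results concern i.i.d. sampling, and our upper bounds use stronger access. Dorner and Hardt (2024) find that single labels are best for comparing classification accuracies. Accuracy is linear in $\eta$, whereas $\epsilon_1$ is not.

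**Closest technical work: nested expectations.** Estimating one value $\epsilon_1(f)$ is a nested expectation problem. Multilevel Monte Carlo (Giles, 2008) solves it to accuracy $\varepsilon$ with $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ samples. Under margin conditions, $O(\varepsilon^{-2})$ suffice (Giles and Haji-Ali, 2019; Haji-Ali and Spence, 2023). Our randomized differences $D_\ell/q_\ell$ follow Blanchet and Glynn (2015).

The preprint arXiv:2612.50848 studies the minimax complexity of a single nested expectation. It combines perturbations at several scales around one point, as our Appendix E does. It attributes the absolute-value case to earlier work, which we have not consulted. We claim no novelty for additive estimation of a single $\epsilon_1(f)$. Our contributions are the aggregation result, which avoids the cost of that estimation, and the sharp joint dependence on $M$, $\delta$ and $\tau$ for selection.

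**Sources of the techniques.** Lee and Valiant (2021) use tests that abandon most coins early, and they reduce interleaved sampling to single-coin stopping rules. We use both ideas. Midpoint losses appear in van der Hoeven, Zhivotovskiy and Cesa-Bianchi (2023), and randomized smoothing in Duchi, Bartlett and Wainwright (2012). Passing from average to uniform variance control echoes Dudík et al. (2011). Proposition 2 uses moment matching (Lepski, Nemirovski and Spokoiny, 1999; Wu and Yang, 2019). Its scale also occurs in learning populations of coins (Vinayak et al., 2019).

## B Proof of Proposition 2

A *coin of bias $u$* produces independent signs $\xi$ with mean $u$, and labels $Y=(1+\xi)/2$.

**Step 1: priors with matching moments.** Fix $z\ge2$, and put
$$D=\min\{k,\lceil\log_2(8n)\rceil\},\qquad R=z^2D.$$
Choose $u_0,\dots,u_D\in[z,R]$ whose squares are the extremal points of the degree-$D$ Chebyshev polynomial rescaled to $[z^2,R^2]$. Lagrange interpolation gives coefficients $\beta_i$ with
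$$Q(1)=\sum_i\beta_iQ(u_i^2)\qquad\text{whenever }\deg Q\le D.$$

The $\beta_i$ sum to 1. Their signs alternate, because 1 lies outside the interval. Hence $B:=\sum_i|\beta_i|$ is the absolute value of the rescaled Chebyshev polynomial at 1. This is at most its absolute value at 0, so
$$1\le B\le\cosh\Big(D\log\frac{R+z}{R-z}\Big)\le\cosh(4/z).$$

Let $\rho$ put mass $|\beta_i|/u_i$ at $-u_i\operatorname{sign}\beta_i$. Its total mass is at most $B/z$, and $\int|u|\,d\rho=B$. Its odd moments up to order $2D+1$ all equal $-1$.

Let $\pi_+$ be the normalization of $\delta_1+\rho$, and let $\pi_-$ be its reflection. These priors share their first $D$ moments. As $z\to\infty$, uniformly in $D$,
$$I_1:=\int|u-1|\,d\pi_+\to1,\qquad I_2:=\int|u|\,d\pi_+\to2,\qquad I_3:=\int|u+1|\,d\pi_+\to3.$$
Take $I=I_3$ for proper learners and $I=I_2$ otherwise. Fix $z=z(A)$ so that $I-AI_1$ exceeds a positive constant depending only on $A$.

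**Step 2: indistinguishability.** Let $\kappa=1/(z^2\sqrt{4ekD})$, so that $(\kappa R)^2=D/(4ek)<1$. Take $\mathcal F=\{(1-\kappa)/2,(1+\kappa)/2\}$, and let $X$ be uniform on $\{1,\dots,N\}$. In experiment $\pm$, each point carries a coin of bias $\kappa u$, with $u\sim\pi_\pm$ independently across points.

Relative to fair signs, $k$ flips have density $\int\prod_i(1+\kappa u\xi_i)\,d\pi_\pm$. By orthogonality of sign monomials, the squared $L_2$ distance between these densities is at most
$$4\sum_{D<i\le k}\binom ki(\kappa R)^{2i}\le4\sum_{D<i\le k}4^{-i}.$$
Their total variation distance is thus zero if $D=k$, and at most $2^{-D}\le1/(8n)$ otherwise.

Give the learner $k$ labels at each of its $n$ covariates. Accounting for collisions among covariates, the two experiments are within $1/8+n^2/N$ in total variation.

**Step 3: the error.** For a fixed predictor $f$, let $\mathcal L_\pm(f)$ be the prior mean of $\epsilon_1(f)$ in experiment $\pm$. The triangle inequality gives $\mathcal L_+(f)+\mathcal L_-(f)\ge\kappa I_2$. For $f\in\mathcal F$, one of the two values equals $\kappa I_3/2$.

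Thus $\max_\pm\mathcal L_\pm(\hat f)\ge\kappa I/2$ always. By Step 2, for one choice of sign, $\mathcal L_\pm(\hat f)\ge\kappa I/2$ has probability at least $7/16-n^2/N$ in experiment $\pm$.

Given the data, the biases at all but at most $n$ points still have their independent prior laws. Hoeffding's inequality gives $\epsilon_1(\hat f)-\mathcal L_\pm(\hat f)\to0$ in probability as $N\to\infty$. Likewise, $\epsilon_{1,*}\le\kappa I_1/2+o_P(1)$.

For large $N$, we therefore have $\epsilon_1(\hat f)>A\epsilon_{1,*}+\kappa(I-AI_1)/4$ with probability at least $3/8$. Averaging over the prior gives a fixed distribution with this property. ∎

## C Proof of Theorem 4

**Lemma 8.** *Condition on the earlier rounds and on $X_j$, and write $\eta=\eta(X_j)$. For every candidate value $v$,*
$$|\mathbb E\hat\psi_v-\psi_v(\eta)|\le2\lambda,\qquad \mathbb E|\hat\psi_v|^3\lesssim1/\lambda.$$
*Also, $\int\mathbb E\hat\psi_v^2\,\mu(dv)\lesssim1$. The round uses at most $4^L$ labels, and $O(1)$ in expectation.*

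*Proof.* The expectations of the $D_\ell$ telescope. Hence $\mathbb E\hat\psi_v$ is the expectation of $\psi_v$ at the mean of $4^L$ labels. That mean has standard deviation at most $\lambda/2$, which gives the first claim.

Fix a level and write $h=h_\ell$. Let $R=\max_i|\bar Y_i-\eta|$ for $\ell\ge1$, and $R=1$ for $\ell=0$. Hoeffding's inequality gives $\mathbb ER^p\lesssim h^p$ for $1\le p\le6$. By Lemma 3,
$$|D_\ell(v)|\lesssim\min\{|v-g|+s,\ R,\ R^2/s\}.$$
For $\ell\ge1$, the last bound follows by Taylor expansion at $\bar Y$, where the linear terms cancel. For $\ell=0$, it follows from $s\le1$. Consequently,
$$\int\mathbb ED_\ell(v)^2\,\mu(dv)\lesssim\min\{sh,\ h^4/s^2\}\le h^2w_\ell^4,\qquad \mathbb E|D_\ell(v)|^3\lesssim\min\{h^3,\ h^6/s^3\}.$$

The weights decay geometrically on both sides of $h=s$. Dividing the first bound by $q_\ell$ and summing gives $C\sum_\ell w_\ell^3\lesssim1$. Dividing the second by $q_\ell^2$ and summing gives
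$$\mathbb E|\hat\psi_v|^3\lesssim\frac1s\Big(\sum_{h_\ell\ge s}(s/h_\ell)^{1/2}+\sum_{h_\ell<s}(h_\ell/s)^{3/2}\Big)\lesssim\frac1\lambda.$$
The expected cost is $\sum_\ell q_\ell4^\ell=\frac12\sum_\ell w_\ell\lesssim1$. ∎

*Proof of Theorem 4.* Choose $K$ so that Lemma 1 applies. Lemmas 3 and 8, together with (3), give
$$\Big|\mathbb E_j\sum_fp_j(f)Z_j(f)\Big|\le C\lambda^2,\qquad \mathbb E_j\sum_fp_j(f)Z_j(f)^2\le C\lambda^2,\tag{5}$$
$$\mathbb E_jZ_j(f_\star)\le-\lambda\big(\epsilon_1(g_j)-\epsilon_{1,*}\big)+C\lambda^2.\tag{6}$$

For $|z|\le\frac12$, we have $(1+z)^{-1}\le1-z+2z^2$. So (5) implies $\mathbb E_j\Omega_{j+1}\le(1+C\lambda^2)\Omega_j$. By (2) and Markov's inequality, with probability at least $1-e^{-t}$,
$$\prod_j(1+Z_j(f_\star))^{-1}\le\Omega_{T+1}\le Me^{Ct}.$$

By (6), the partial products of
$$\prod_j(1+Z_j(f_\star))\exp\big(\lambda(\epsilon_1(g_j)-\epsilon_{1,*})-C\lambda^2\big)$$
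form a nonnegative supermartingale. The full product is therefore at most $e^t$ with probability at least $1-e^{-t}$.

Multiplying the two bounds and using $\log M\le t$ gives
$$\lambda\sum_j\big(\epsilon_1(g_j)-\epsilon_{1,*}\big)\le Ct.$$
By convexity and (2), $\epsilon_1(\hat f)\le\epsilon_{1,*}+C\lambda\le\epsilon_{1,*}+C\sqrt\alpha$. Including the budget event, the failure probability is at most $3e^{-t}\le\delta$. ∎

## D Proof of Theorem 5

### D.1 Multilevel sign bets

Set
$$L_0=\max\{L-\Lambda,0\},\qquad w_\ell=\min\{1,2^{\ell-L_0}\},\qquad a_\ell=\lceil8\log(\Lambda/w_\ell)\rceil.$$
Levels $\ell\le L_0$ are *coarse*. The others, at most $\Lambda$ in number, are *fine*.

Fix a round and a level, and write $h=h_\ell$. At a coarse level, every candidate value $v$ is *guarded*. At a fine level, $v$ is guarded when
$$\mu\{u:|u-v|\le h/4\}\ \ge\ \frac1\Lambda+\int_{|u-v|>h/4}\frac{h}{|u-v|}\,\mu(du).\tag{7}$$

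To produce the bets $S_\ell(v)$, request labels in batches of $4^\ell$. Let $\bar Y_{(i)}$ be the mean of the first $i$ batches.

- An unguarded value bets $\operatorname{sign}(\bar Y_{(1)}-v)$.
- A guarded value waits until $|\bar Y_{(i)}-v|\le h$ or $|\bar Y_{(i)}-v|>a_\ell h/i$. It bets $0$ in the first case and $\operatorname{sign}(\bar Y_{(i)}-v)$ in the second.

Sampling ends when all values have bet. This takes $B_\ell\le a_\ell$ batches.

In each round, draw a level $\ell$ with weights $w_\ell$. Produce $S_\ell$ and $S_{\ell-1}$ from separate labels, with $S_{-1}=0$. Request $4^\ell$ further labels with mean $\bar Y$, and put
$$G(v)=\frac{(\bar Y-v)\big(S_\ell(v)-S_{\ell-1}(v)\big)}{q_\ell}.$$
Write $G^{\rm co}=G\,\mathbf 1\{\ell\le L_0\}$ and $G^{\rm fi}=G\,\mathbf 1\{\ell>L_0\}$.

**Lemma 9.** *Condition on the earlier rounds and on $X_j$. Write $\eta=\eta(X_j)$ and $\theta=\eta-v$. Then:*

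1. *$\big|\mathbb EG(v)-|\theta|\big|\lesssim\lambda$.*
2. *$\mathbb EG^{\rm co}(v)^2\lesssim1+2^{L_0}|\theta|$.*
3. *$\int\mathbb EG^{\rm fi}(v)^2\,\mu(dv)\lesssim1$ and $\mathbb E|G^{\rm fi}(v)|^3\lesssim1/\lambda$.*
4. *The round uses at most $C\Lambda4^L$ labels, and at most $C\Lambda$ in expectation.*

*Proof.* **Step 1: accuracy of the bets.** Hoeffding's inequality gives
$$\mathbb P(|\bar Y_{(i)}-\eta|\ge x)\le2e^{-2ix^2/h^2}.$$
If $|\theta|>2h$, a bet other than $\operatorname{sign}\theta$ requires $|\bar Y_{(i)}-\eta|\ge|\theta|/2$ for some $i$. Summing over $i$ shows that
$$\mathbb P(S_\ell(v)\ne\operatorname{sign}\theta)\lesssim\min\{1,(h/|\theta|)^4\}.\tag{8}$$
For $|\theta|\le2h$ this bound is trivial.

If $v$ is guarded and $|\theta|\le h/2$, a nonzero bet requires $|\bar Y_{(i)}-\eta|\ge a_\ell h/(2i)$ for some $i\le a_\ell$. Hence
$$\mathbb P(S_\ell(v)\ne0)\le2a_\ell e^{-a_\ell/2}\le3(w_\ell/\Lambda)^2.\tag{9}$$
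Telescoping gives $\mathbb EG(v)=\theta\,\mathbb ES_L(v)$, so (8) proves claim 1.

**Step 2: moments.** Put $\kappa_\ell=\mathbb E(S_\ell(v)-S_{\ell-1}(v))^2$. By (8), $\kappa_\ell\lesssim\min\{1,(h/|\theta|)^4\}$. This also holds at level 0, where $|\theta|\le h$.

Level $\ell$ contributes at most $C(1+\theta^2/h^2)\kappa_\ell/w_\ell$ to the second moment. Call it *far* if $|\theta|>h/8$, and *near* otherwise.

A far level contributes at most $C(h/\theta)^2/w_\ell$, and the numbers $(h/\theta)^2$ have bounded sum over far levels. At a far coarse level, $1/w_\ell=2^{L_0}h\le8\cdot2^{L_0}|\theta|$. A near coarse level contributes at most $Cw_\ell$, by (9). This proves claim 2.

At fine levels $w_\ell=1$, so the same bounds give
$$\mathbb EG^{\rm fi}(v)^2\lesssim1+\#\{\ell>L_0:\ |v-\eta|\le h_\ell/8,\ v\text{ is unguarded at level }\ell\}.$$
Suppose some unguarded value lies within $h/8$ of $\eta$. The failure of (7) for that value implies
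$$\mu\{u:|u-\eta|\le h/8\}\le\frac1\Lambda+\int_{|u-\eta|>h/8}\frac{2h}{|u-\eta|}\,\mu(du).$$
Summed over fine levels, the right side is at most $1+32$. This proves the first part of claim 3.

A fine level contributes at most $Ch^{-4}(|\theta|^3+h^3)\kappa_\ell\lesssim1/h$ to the third moment. Summing proves the second part.

**Step 3: cost.** The worst-case bound follows from $a_\ell4^\ell\lesssim\Lambda4^L$. Since $w_\ell\le2w_{\ell-1}$, the expected cost is at most $C\sum_\ell w_\ell\,\mathbb EB_\ell$. Coarse levels contribute at most $C\sum_{\ell\le L_0}w_\ell a_\ell\lesssim\Lambda$.

At a fine level, let $d_\ell$ be the smallest distance exceeding $h/2$ from $\eta$ to a guarded value. Set $d_\ell=\infty$ if there is none. If $i\ge2a_\ell h/d_\ell$ and $|\bar Y_{(i)}-\eta|\le h/4$, every value has bet by batch $i$. Therefore
$$\mathbb EB_\ell\le C+2a_\ell h_\ell/d_\ell.\tag{10}$$

To sum these terms, define $m(x)=1/\Lambda+\mu\{u:|u-\eta|<x\}$. Apply (7) to a guarded value $v$ at distance $d=d_\ell<\infty$ from $\eta$. Its $h/4$-neighborhood lies in $\{d/2<|u-\eta|<2d\}$. Every $u$ within $d/2$ of $\eta$ satisfies $h/4<|u-v|<2d$. Since $h/(2d)<1$, we obtain
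$$m(2d)-m(d/2)\ge\frac h{2d}\,m(d/2),\qquad\text{hence}\qquad \frac hd\le4\log\frac{m(2d)}{m(d/2)}.$$

Group the levels according to the integer $i$ with $d_\ell\in(2^{-i-1},2^{-i}]$. Within a group, the sum of $h_\ell/d_\ell$ is at most four times the term of its coarsest level. Telescoping gives
$$\sum_{\ell>L_0}\frac{h_\ell}{d_\ell}\le16\sum_i\log\frac{m(2^{1-i})}{m(2^{-2-i})}\le48\log(1+\Lambda).$$
By (10), the fine levels cost at most $C(\Lambda+\log^2(1+\Lambda))\lesssim\Lambda$. ∎

### D.2 From average variance to uniform estimates

Take $K=C\Lambda$, so that Lemma 1 applies. Update the weights by
$$Z_j(f)=[\lambda G_j^{\rm fi}(f(X_j))],\qquad \omega_{j+1}(f)=\omega_j(f)\big(1+Z_j(f)^2\big).$$
Divide the rounds into $t$ blocks of length $4^L$. Let $\hat e(f)$ be a median of the block means of $G_j^{\rm co}(f(X_j))$, and define
$$\hat\epsilon(f)=\hat e(f)+\frac1{\lambda T}\sum_jZ_j(f).$$

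**Coarse part.** The law of the coarse payoffs does not depend on the weights, so for each $f$ they are i.i.d. By Lemma 9 and Chebyshev's inequality, a block mean misses its expectation by more than $C\lambda\sqrt{1+2^{L_0}\epsilon_1(f)}$ with probability at most $1/100$. The median does so with probability at most $2^t100^{-t/2}\le e^{-t}$.

**Fine part.** Lemma 9 gives $\mathbb E_j\Omega_{j+1}\le(1+C\lambda^2)\Omega_j$. With probability at least $1-e^{-t}$, every $f$ therefore satisfies
$$\sum_jZ_j(f)^2\le2\log\Omega_{T+1}\le Ct.$$

For each $f$ and each sign, $\prod_j(1\pm Z_j(f))\exp(\mp\mathbb E_jZ_j(f))$ has expectation at most 1. Use Markov's inequality and $\log(1+z)\ge z-z^2$ for $|z|\le\frac12$. Outside an additional event of probability $2Me^{-t}$, every $f$ satisfies
$$\Big|\sum_j\big(Z_j(f)-\mathbb E_jZ_j(f)\big)\Big|\le t+\sum_jZ_j(f)^2\le Ct.$$
By (3) and Lemma 9, clipping changes each conditional mean by at most $C\lambda^2$.

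**Combining the parts.** Include the budget event and apply claim 1 of Lemma 9. With probability at least $1-(3M+2)e^{-t}\ge1-\delta$,
$$|\hat\epsilon(f)-\epsilon_1(f)|\le C\lambda\sqrt{1+2^{L_0}\epsilon_1(f)}\qquad\text{for all }f.\tag{11}$$

If $L_0=0$, the right side is $O(\lambda)$. Otherwise,
$$\alpha\le\lambda^2<2^{-\Lambda}\le\max\{\tau,\alpha\}^2/4,$$
which forces $\tau>\alpha$. Then $\lambda2^{L_0}=2^{-\Lambda}\le\tau^2$, and (11) is at most
$$C\lambda+C\tau\sqrt{\lambda\epsilon_1(f)}\le\tfrac\tau3\epsilon_1(f)+C'\lambda.$$
By (2), $\lambda\lesssim\sqrt{\Lambda\alpha}$. The selection guarantee follows from $(1+\tau/3)/(1-\tau/3)\le1+\tau$. ∎

## E Proof of Theorem 6

We use coins as in Appendix B. Let $X=(z,i)$ be uniform on $\{0,1\}^M\times\{1,\dots,N\}$. For a parameter $\kappa\le1/2$, take the class
$$f_j(z,i)=(1+\kappa z_j)/2,\qquad j=1,\dots,M.$$

**Step 1: a testing inequality.** Suppose transcript laws $Q_0,\dots,Q_M$ and disjoint events $E_1,\dots,E_M$ satisfy $Q_j(E_j)\ge1-2\delta$. Choose $j$ with $q:=Q_0(E_j)\le1/M$, and put $p=Q_j(E_j)$. Data processing gives
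$$\mathrm{KL}(Q_j\|Q_0)+\mathrm{KL}(Q_0\|Q_j)\ge(p-q)\log\frac{p(1-q)}{q(1-p)}\ge\frac14\log\frac{3M}{16\delta}\ge ct.\tag{12}$$

**Step 2: arbitrary learners.** Let $\eta=f_j$ under $Q_j$, and $\eta=1/2$ under $Q_0$. The candidates are $\kappa/4$ apart, so the events $E_j=\{\|\hat f-f_j\|_1<\kappa/8\}$ are disjoint. By the chain rule, both divergences in (12) are at most $Cn\kappa^2$.

Taking $\kappa$ to be a small multiple of $\sqrt\alpha$ proves statement 1. It also proves statement 2 when $\Lambda$ is below any fixed universal constant.

**Step 3: one coin at one scale.** Let $\mathbb E_0$ refer to fair signs, with partial sums $U_i$. For $0<b\le1/2$, a coin whose bias is uniform on $\{-b,b\}$ has likelihood ratio
$$\Gamma_i=(1-b^2)^{i/2}\cosh(U_i\operatorname{artanh}b).$$
We claim that every bounded stopping time $\sigma$ satisfies
$$\mathbb E_0\frac{(\Gamma_\sigma-1)^2}{1+\Gamma_\sigma}\lesssim\mathbb E_0\min\{1,b^4\sigma^2\}.\tag{13}$$

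Let $\rho$ be the first $i$ with $i\ge b^{-2}$ or $|U_i|\ge1/b$. Put $\nu=\min\{\sigma,\rho\}$ and $V=b^2(U_\nu^2+\nu)$. Then $V\le6$ and $|\Gamma_\nu-1|\lesssim V$. The Burkholder–Davis–Gundy inequality gives $\mathbb E_0U_\nu^4\lesssim\mathbb E_0\nu^2$. Hence $\mathbb E_0V^2$ is at most a constant times the right side of (13).

On $\{\sigma\le\rho\}$, the left integrand in (13) is at most $CV^2$. On $\{\sigma>\rho\}$, it is at most $1+\Gamma_\sigma$, and $V\ge1$. Optional stopping gives
$$\mathbb E_0[1+\Gamma_\sigma;\ \sigma>\rho]=\mathbb E_0[1+\Gamma_\rho;\ \sigma>\rho]\lesssim\mathbb E_0V^2.$$
This proves (13).

**Step 4: one coin at many scales.** Set
$$m=\lfloor\Lambda/8\rfloor,\qquad \Delta=c_0\sqrt{m\alpha},\qquad b_\ell=2^{\ell+2}\Delta\quad(1\le\ell\le m),\qquad\kappa=b_m,$$
where $c_0\le1$ is chosen below. Both $\tau$ and $\alpha$ are at most $2^{(3-\Lambda)/2}$. For $\Lambda$ above a universal constant, we thus have $m\ge1$, $\kappa\le1/2$ and $2^m\tau\le1/32$.

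Let $\rho_\ell$ be uniform on $\{-b_\ell,b_\ell\}$, and define
$$\pi=\frac1m\sum_\ell\frac{\delta_0+\rho_\ell}2,\qquad \pi'=\pi-\frac1m\sum_\ell\frac\Delta{b_\ell}(\rho_\ell-\delta_0).$$
Both priors are symmetric and put mass at least $1/2$ at zero. They satisfy $\pi/2\le\pi'\le2\pi$ and
$$\int|u|\,d\pi-\int|u|\,d\pi'=\Delta.$$

Write $\pi^\sigma$ for the law of the flips up to $\sigma$ under the prior $\pi$. Write $\Gamma^{(\ell)}$ for the likelihood ratio of Step 3 with $b=b_\ell$. Cauchy–Schwarz and (13) give
$$\chi^2(\pi'^\sigma\|\pi^\sigma)\le\frac{2\Delta^2}m\sum_\ell b_\ell^{-2}\,\mathbb E_0\frac{(\Gamma^{(\ell)}_\sigma-1)^2}{1+\Gamma^{(\ell)}_\sigma}\lesssim\frac{\Delta^2}m\,\mathbb E_0\sum_\ell\min\{b_\ell^{-2},b_\ell^2\sigma^2\}\lesssim\frac{\Delta^2}m\,\mathbb E_0\sigma.$$
The last step sums two geometric series that meet at $b_\ell^2\asymp1/\sigma$.

Both Kullback–Leibler divergences are at most twice this $\chi^2$ divergence. Also, $\mathbb E_0\sigma$ is at most twice the mean of $\sigma$ under either prior. Each divergence is therefore at most $C\Delta^2/m$ times the expected number of flips under its first argument.

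**Step 5: interleaved coins.** Assign biases independently to the points. Under $Q_0$, all have prior $\pi$. Under $Q_j$, points with $z_j=0$ have prior $\pi'$ and the others have prior $\pi$.

The log-likelihood ratio of a transcript is a sum over coins. Condition on the covariates, the learner's randomness, and the entire label streams of all coins but one. The number of flips of that coin is then a bounded stopping time for its own stream. Apply Step 4 and sum over coins. Since there are at most $n$ flips in total,
$$\mathrm{KL}(Q_j\|Q_0)+\mathrm{KL}(Q_0\|Q_j)\le Cn\Delta^2/m=Cc_0^2t.\tag{14}$$

**Step 6: selection identifies the experiment.** Let $\bar u=\int|u|\,d\pi\le\kappa$. Under $Q_j$, as $N\to\infty$, the law of large numbers gives
$$\epsilon_1(f_j)\to\frac{\kappa+\bar u-\Delta}4,\qquad \epsilon_1(f_i)\to\frac{\kappa+\bar u-\Delta/2}4\quad(i\ne j).$$
The gap between these limits is $\Delta/8$. The first limit, multiplied by $\tau$, is at most $\tau\kappa/2\le\Delta/16$.

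For large $N$, a proper learner achieving $(1+\tau,\Delta/32)$ must therefore return $f_j$ with $Q_j$-probability at least $1-2\delta$, for every $j$. For small $c_0$, (12) then contradicts (14). Since $\Delta\asymp\sqrt{\Lambda\alpha}$, statement 2 follows. ∎
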